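# Free lunches, signed block models, and the $\ln\ln N$ barrier in community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged over all problem instances, all community detection algorithms are equally accurate. Yet on structured instances, general methods appear to match specialized ones at little cost. We prove a model-free version of this observation for networks with $N$ nodes, constant average degree, and a bounded number of groups. A single method, given the true labels of $o(N)$ random nodes, is asymptotically as accurate as every algorithm that ignores node names, when that algorithm is scored by its worst result over all ways of moving $\delta N$ edges. For fixed small $\delta>0$, this holds for every ground truth and on all networks outside an algorithm-dependent fraction $(\ln N)^{-\delta N/200}$. We show that this fraction cannot be reduced below $(\ln N)^{-1500\delta N}$, so the free lunch ends at the scale of $N\ln\ln N$ nats of structure. We also construct one code that compresses, to within $o(N)$ nats, the implicit model of every quality function that ignores node names and whose log-weight changes by a bounded amount when an edge is moved. This code is a mixture of overlapping block models with weights of either sign. The constructions are not computationally efficient.

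## I. Introduction

Community detection offers a large number of competing methods [1], and it is natural to ask whether one could replace all the others. The "no free lunch" (NFL) theorem [2, 3] says that none can, if performance is averaged over all pairings of a network with a ground truth. Peixoto and Kirkley [4] objected that almost all such pairings are unstructured. They attached an implicit generative model to every quality function, and found that the nested stochastic block model (SBM) loses very little on the instances that are ideal for modularity, a situation they called a "cheap lunch." Their calculations cover quality functions of the group sizes and the edge counts between groups. They left open whether arbitrary objectives also reduce to SBMs, or to some broader unified family.

The obstacle is the number of competitors. A mixture of $M$ models loses only $\ln M$ nats against each of them, but there are doubly exponentially many objectives and algorithms. Existing universality results therefore restrict their form. Many objectives based on edge counts are SBM likelihoods [5]. Exponential random graphs resemble mixtures of block models when the Hamiltonian is continuous in the cut metric or has a gradient of low complexity [6, 7]. At constant degree, there are universal codes for SBMs [8], and codes that attain the entropy allowed by local neighborhood statistics [9, 10]. The latter are the closest to our compression result, but they do not exploit structure that leaves those statistics unchanged. On the side of accuracy, recovery under edge corruptions [11, 12] and with a few revealed labels [13] has been studied within specified block models.

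Here we make no assumption about the form of the competitor or the origin of the ground truth. We use only that the competitor ignores node names, and we credit it only with performance that survives moving a small fraction of the edges. For constant average degree and a bounded number of groups, we show that $e^{o(N)}$ algorithms then do the work of all algorithms, outside a superexponentially small fraction of networks. A vanishing fraction of labels suffices to choose among them. We determine how small the exceptional fraction can be, up to a constant in the exponent. The same argument yields a unified family of models for compression.

The proof combines three ideas. An entropy increment argument, of the kind used in Refs. [14, 15], shows that the prediction of a missing edge is stable. A switching argument then shows that a stable prediction which ignores node names is close to a matrix of low rank. Finally, we convert this statement about one edge into a statement about the whole network, by decomposing the square root of its distribution into representations of the symmetric group. This last step borrows from the use of Young diagrams and symmetric subspaces in quantum information [16, 17], and from Okounkov's approach to Thoma's theorem [18].

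Section II states the results. Section III constructs a distribution that comes close to every sufficiently large family of instances. We use it for accuracy in Sec. IV and for compression in Sec. V. Section VI proves the matching impossibility result, and Sec. VII is a discussion. The appendices prove the central proposition.

## II. Setting and results

Fix $d>0$ and an integer $B\ge2$. Let $\mathcal G$ be the set of simple graphs on $[N]=\{1,\dots,N\}$ with $E=\lfloor dN\rfloor$ edges. A partition is a vector $b\in[B]^N$, and an *instance* is a pair $(A,b)$ with $A\in\mathcal G$. The distance $\operatorname{dist}(A,A')=|A\setminus A'|$ counts the edges that must be moved to turn $A$ into $A'$. A set, function or distribution of instances is *invariant* if it is unchanged when the nodes of $A$ and $b$ are renamed together. All statements are for sufficiently large $N$, and implied constants may depend on $d$ and $B$.

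An *algorithm* is a possibly random map $f:\mathcal G\to[B]^N$ whose law commutes with renaming the nodes. Any procedure has this property if the names are shuffled before it is run. We place no limit on its running time. Its accuracy is the expected overlap with the ground truth,

$$
\omega_f(A,b)=\mathbb E\max_{\sigma}\frac1N\,\#\{i:\sigma(f(A)_i)=b_i\},
$$

where $\sigma$ ranges over permutations of $[B]$. Its *robust accuracy* is

$$
\omega_f^\delta(A,b)=\min_{\operatorname{dist}(A,A')\le\delta N}\omega_f(A',b).
$$

A *method* may also look up some entries of $b$. Its accuracy $\omega_*(A,b)$ is again the expected overlap.

Throughout, $\delta\in(0,d]$ is either constant or depends on $N$, subject to

$$
\delta\ln\ln N\to\infty. \tag{1}
$$

A set of networks is *negligible* if it contains at most a fraction $(\ln N)^{-\delta N/200}$ of $\mathcal G$.

**Theorem 1 (free lunch).** *There is a method that looks up the labels of $\lceil N(\ln N)^{-1/80}\rceil$ random nodes and has the following property. For every algorithm $f$ there is a negligible set such that, for all $A$ outside it and all $b$,*

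$$
\omega_*(A,b)\ge\omega_f^\delta(A,b)-O\big((\ln N)^{-1/160}\big).
$$

The size of the exceptional set is the substance of the theorem, since networks with strong community structure are themselves exponentially rare. Let $U$ be the uniform distribution on $\mathcal G$. Any distribution $P$ satisfies

$$
P(\mathcal S)\le\frac{D_{\rm KL}(P\|U)+\ln2}{\ln[1/U(\mathcal S)]}.
$$

Hence Theorem 1 applies with high probability to samples from *any* model with $D_{\rm KL}(P\|U)=o(\delta N\ln\ln N)$, even if $f$ was designed for that model. Sparse SBMs with fixed parameters and random regular graphs, for example, have divergence $O(N)$.

**Theorem 2 (no free lunch).** *Let $\delta>0$ be a sufficiently small constant. For every method that looks up $o(N)$ labels, there is an algorithm $f$ such that at least a fraction $(\ln N)^{-1500\delta N}$ of the networks $A$ admit a partition $b$ with*

$$
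\omega_*(A,b)\le\omega_f^\delta(A,b)-30\delta .
$$

Say that there is a *free lunch at scale* $\kappa=\kappa_N>0$ if some method with $o(N)$ labels has the following property. For all fixed $\delta,\epsilon>0$, all large $N$ and every algorithm $f$, we have $\omega_*\ge\omega_f^\delta-\epsilon$ for all $b$ and all but a fraction $e^{-\kappa N}$ of the networks.

**Corollary 3.** *There is a free lunch at scale $\kappa$ if and only if $\kappa=o(\ln\ln N)$.*

For one direction, apply Theorem 1 with $\delta\to0$ so slowly that Eq. (1) holds and $\delta\ln\ln N\ge200\kappa$. For the other, if $\kappa\ge c\ln\ln N$ infinitely often, apply Theorem 2 with $\delta<c/1500$.

For compression, write $\Sigma_P=-\ln P$ for the description length under a distribution $P$. Following Ref. [4], the implicit model of a quality function $W$ is $P(A,b)\propto e^{\beta W(A,b)}$, here with $E$ fixed and at most $B$ groups.

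**Theorem 4 (universal code).** *Let $\delta\to0$ subject to Eq. (1). There is a distribution $Q$ of instances with the following properties.*

*(a) For every invariant distribution $P$, all $A$ outside a negligible set, and all $b$,*

$$
\Sigma_Q(A,b)\le\max_{\operatorname{dist}(A,A')\le\delta N}\Sigma_P(A',b)+O\big(N\delta\ln(1/\delta)\big).
$$

*(b) Fix $L$. Then $D_{\rm KL}(P\|Q)=o(N)$, uniformly over the implicit models $P$ of all invariant $W$ for which moving one edge changes $\beta W$ by at most $L$.*

*(c) On $\mathcal G$, each $Q(\cdot\,|b)$ is a linear combination, with real coefficients, of overlapping degree-corrected SBMs with $N^{o(1)}$ groups.*

The function $W$ in (b) need not be local, depend on edge counts, or have a short description. Modularity with $\beta=O(N)$ is one example.

## III. One model near all large families

We use the parameters

$$
\Lambda=(\ln N)^{1/20},\qquad \eta=\Lambda^{-1/2},\qquad \theta=e^{-\Lambda^{11}},\qquad K=\lceil1/\theta\rceil,
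$$

$$
\ell=\lfloor E/\Lambda\rfloor,\qquad E_0=E-4\ell,\qquad m=\lfloor\delta N/3\rfloor .
$$

Note that $K=N^{o(1)}$, and that Eq. (1) gives $4\ell\le m$ and $\eta=o(\delta)$.

### A. Edge lists and signed block models

A *list* of length $t$ is a vector $y\in[N]^{2t}$, read as $t$ ordered pairs. Loops and repeated edges are allowed, and the $2t$ positions are the half-edges. A function of lists is *$b$-symmetric* if it is unchanged by reordering edges, reversing edges, and renaming nodes in a way that preserves $b$.

Let $\mathcal V_k$ be the linear span of the functions that, for some coloring of the positions with at most $k$ colors, are unchanged by permuting positions of equal color. Taking common refinements of colorings shows that a product of two members of $\mathcal V_k$ lies in $\mathcal V_{k^2}$.

The *type* of a colored list records two things: the number of edges with each unordered pair of colors, and the number of nodes with each combination of label $b_i$ and vector of colored degrees. Drawing a colored list uniformly from a type and erasing the colors gives a microcanonical overlapping degree-corrected SBM [19]. This is also known as a colored configuration model [9].

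Every $b$-symmetric member of $\mathcal V_k$ is a linear combination of these models. Indeed, a function that is unchanged by permutations within colors depends only on the colored degrees of the nodes. It is therefore a combination of indicators of colored degree sequences. The average of such an indicator over all $b$-symmetries is proportional to the number of colorings of $y$ with the corresponding type.

### B. The covering property

Call a distribution $P$ on lists of length $E$ *smooth* if changing one edge changes $P$ by a factor of at most $\Lambda$. Write $P_t$ for the law of the first $t$ edges. The following is proved in Appendices A–C.

**Proposition 5.** *For every $b$ there is a $b$-symmetric distribution $Q_b\in\mathcal V_{K^2}$ on lists of length $E_0$ such that every smooth $b$-symmetric $P$ satisfies*

$$
\sum_y\sqrt{P_{E_0}(y)\,Q_b(y)}\ \ge\ e^{-\eta N/4}.
$$

We choose $Q_b$ for one partition with each vector of group sizes, and define it for the others by renaming nodes. Let $Q_0(y,b)$ be the distribution that draws the group sizes uniformly, then $b$ uniformly with these sizes, and then $y$ from $Q_b$.

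Call a set $\mathcal X$ of instances *large* if the networks occurring in it form at least a fraction $(\ln N)^{-\delta N/150}$ of $\mathcal G$. Let $\mathcal N(\mathcal X)$ consist of the pairs $(y,b)$, with $y$ of length $E_0$, for which there is $(A,b)\in\mathcal X$ such that deleting some $m$ entries of $y$ leaves distinct edges of $A$.

**Lemma 6.** *Every large invariant set satisfies $Q_0(\mathcal N(\mathcal X))\ge e^{-\eta N}$.*

*Proof.* Let $\mathcal X_b$ be the set of lists of length $E$ that represent a network $A$ with $(A,b)\in\mathcal X$. A uniform list is simple with probability bounded away from zero, and there are $B^N$ partitions. By Eq. (1), some $\mathcal X_b$ therefore contains at least a fraction $\Lambda^{-m/2}$ of all lists.

Let $h(y)$ be the least number of edges of $y$ that must be changed to reach $\mathcal X_b$, and put $P(y)\propto\Lambda^{-h(y)}$. This distribution is smooth and $b$-symmetric, and $P(h>m)\le\Lambda^{-m/2}$.

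Let $\mathcal Y=\{y:(y,b)\in\mathcal N(\mathcal X)\}$. If $h(y)\le m$, the first $E_0$ edges of $y$ form a member of $\mathcal Y$. Proposition 5 and Cauchy–Schwarz give

$$
e^{-\eta N/4}\le\sqrt{Q_b(\mathcal Y)}+\Lambda^{-m/4}.
$$

The last term is less than $e^{-N}$, so $Q_b(\mathcal Y)\ge e^{-\eta N/2}/4$. The same holds for every renaming of $b$, and these partitions have total probability at least $(N+1)^{-B}$. ∎

## IV. Free lunches

We now prove Theorem 1 by building a portfolio $\mathcal F$ of algorithms. Start with $\mathcal F$ empty. As long as there are an algorithm $f$ and a level $a\in\{0,1/N,\dots,1\}$ for which

$$
\mathcal X=\Big\{(A,b):\ \omega_f^\delta(A,b)\ge a,\ \ \omega_g(A,b)<a\text{ for all }g\in\mathcal F\Big\} \tag{2}
$$

is large, record this set and add $f$ to $\mathcal F$. Every recorded set is invariant.

Suppose that $\mathcal X$ is recorded with $f$, and that $\mathcal X'$ is recorded later at the same level. If $(y,b)$ belonged to both $\mathcal N(\mathcal X)$ and $\mathcal N(\mathcal X')$, there would be instances $(A,b)\in\mathcal X$ and $(A',b)\in\mathcal X'$ with at least $E_0-2m$ common edges. Then $\operatorname{dist}(A,A')\le2m+4\ell\le\delta N$, so $\omega_f(A',b)\ge a$. This contradicts the definition of $\mathcal X'$.

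The sets $\mathcal N(\mathcal X)$ at any one level are therefore disjoint. By Lemma 6, the construction stops with

$$
|\mathcal F|\le(N+1)\,e^{\eta N}.
$$

Now let $f$ be any algorithm. None of its $N+1$ sets in Eq. (2) is large, so the networks occurring in them form a negligible set. For all other $A$ and all $b$,

$$
\max_{g\in\mathcal F}\omega_g(A,b)\ge\omega_f^\delta(A,b)-1/N .
$$

The method runs every member of $\mathcal F$ on $A$ and forms all $B!$ renamings of the groups of each output. It samples $\lceil\sqrt\eta N\rceil$ nodes independently and uniformly, and returns the candidate that agrees best with their labels. By Hoeffding's maximal inequality, its expected loss against the best candidate is

$$
O\left(\sqrt{\frac{\ln(B!\,|\mathcal F|)}{\sqrt\eta N}}\right)=O(\eta^{1/4}).
$$

The best candidate has expected agreement at least $\max_g\omega_g(A,b)$. This proves Theorem 1. ∎

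## V. A unified family of implicit models

### A. Proof of Theorem 4

Put $m'=m+4\ell\le\delta N$. Draw $(y,b)$ from $Q_0$ and delete $m$ uniformly chosen entries of $y$. Let $\bar Q(H,b)$ be the probability of obtaining $b$ and a simple graph $H$ with $E-m'$ edges.

Next, add $m'$ independent uniform pairs, shuffle the list, and condition on simplicity given $b$. Let $Q(\cdot\,|b)$ be the equal mixture of the resulting law and $U$, and keep the marginal law of $b$. Summing over deleted positions preserves membership in $\mathcal V_{K^2}$, and the added positions need one further color. This proves (c). The distribution $Q$ is invariant, and for every $H\subset A$,

$$
Q(A,b)\ge\tfrac12\,\bar Q(H,b)\,m'!\,(2/N^2)^{m'}. \tag{3}
$$

Let $P$ be invariant, and let $P^-(A,b)$ be the minimum of $P(A',b)$ over $\operatorname{dist}(A,A')\le\delta N$. Let $\bar P$ be obtained from $P$ by deleting $m'$ random edges. Each $H$ has at least $(N^2/4)^{m'}/m'!$ completions in $\mathcal G$, so for $H\subset A$,

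$$
\bar P(H,b)\ge P^-(A,b)\,\frac{(N^2/4)^{m'}}{m'!\binom E{m'}}. \tag{4}
$$

Put $\rho=e^{-\eta N}/\binom Em$ and consider the invariant set

$$
\mathcal X=\Big\{(A,b):\ Q(A,b)<\rho\,2^{-m'-1}\tbinom E{m'}^{-1}P^-(A,b)\Big\}.
$$

If it were large, Lemma 6 would give $\bar Q$-mass at least $\rho$ to the pairs $(H,b)$ with $H\subset A$ for some $(A,b)\in\mathcal X$. One such pair would have $\bar Q(H,b)\ge\rho\bar P(H,b)$. Equations (3) and (4) would then contradict $(A,b)\in\mathcal X$. Hence $\mathcal X$ is not large, which proves (a).

For (b), we have $P(A|b)\le e^{LE}U(A)$. By Eq. (1), the exceptional set in (a) has $P$-probability $o(1)$. Outside it,

$$
\ln(P/Q)\le L\delta N+O\big(N\delta\ln(1/\delta)\big)=o(N).
$$

On it, $\ln(P/Q)=O(N)$, because $Q(A|b)\ge U(A)/2$ and $Q(b)\ge e^{-O(N)}$. Taking expectations proves (b). ∎

### B. Ordinary block models do not suffice

Take $B=2$, $N$ even and $E=3N/2$. Let $W(A,b)$ count the nodes with exactly two neighbors in their own group and one in the other. Moving an edge changes $W$ by at most $4$.

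For a balanced $b$, consider the networks made of a spanning cycle in each group and a perfect matching between the groups. They have $W=N$ and form a fraction $e^{-O(N)}$ of $\mathcal G$. For a large constant $\beta$, the implicit model $P$ therefore has $W\ge0.9N$ with high probability.

Now consider any microcanonical degree-corrected SBM, defined by pairing half-edges [20], on a refinement of $b$ into $o(N)$ groups. Among the $e_r$ half-edges of group $r$, those that cross the partition $b$ form a uniform subset of fixed size, independently for each $r$. This is the law of independent coin tosses conditioned on an event of probability at least $\prod_r(e_r+1)^{-1}=e^{-o(N)}$.

With independent tosses, a node of degree three has exactly one crossing half-edge with probability at most $4/9$. Thus $W\ge0.9N$ has probability $e^{-\Omega(N)}$. It follows that $D_{\rm KL}(P\|Q')=\Omega(N)$ whenever each $Q'(\cdot\,|b)$ is a nonnegative mixture of such models. This includes the nested SBM with bottom-level partition $b$.

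## VI. Where the free lunch ends

We prove Theorem 2 by hiding the ground truth in a random table. Reading the table requires naming a set of hubs, which is possible once their degrees are much larger than $\ln N$, as in graph alignment [21].

Let $n=\lceil300\delta N\rceil$ and $h=\lfloor N/\ln^2N\rfloor$. We take $\delta$ so small that $2n\le E/2$ and $n+h\le N/2$. A *table* $G$ assigns a value in $\{0,1,2\}$ to every unordered pair of distinct elements of $[h]$. Pairs with a nonzero value are *allowed*. A *$G$-instance* consists of:

1. hubs $v_1,\dots,v_h$, with label $1$, adjacent only to link nodes;
2. $n$ link nodes, each adjacent to exactly two hubs $v_x,v_{x'}$ and to nothing else, and labeled $G_{xx'}$, where the $n$ pairs $\{x,x'\}$ are distinct and allowed;
3. the remaining nodes, with label $1$, carrying a graph with $E-2n$ edges and maximum degree at most $\ln N$.

The algorithm $f_G$ picks a uniform $G$-instance within distance $\delta N$ of its input and returns its partition. If there is none, it returns a constant partition.

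Generate a table and an instance together. Choose uniformly the hubs, the link nodes, their $n$ distinct *planted* pairs, and the remaining graph. Give the planted pairs independent uniform values in $\{1,2\}$, and all other pairs independent uniform values in $\{0,1,2\}$.

*The method fails.* Given $A$, the labels of the link nodes are independent fair coins. Let $Y(A,b)\in[0,n]$ be the expected number of link nodes that the method misclassifies, under the renaming of groups most favorable on these nodes. Since it looks up only $o(N)$ labels, $\mathbb EY\ge n/2-o(N)$. Hence $Y\ge n/5$ with probability at least $1/3$.

*The algorithm succeeds.* We claim that, with high probability, every permutation $\pi$ of $[h]$ that moves more than $n/20$ planted pairs sends more than $n/100$ of them to pairs that are not allowed.

Fix $\pi$ and reveal the planted pairs in order. Each is the image or preimage of an earlier one with conditional probability $O(n/h^2)=o(1)$. The probability that $n/100$ planted pairs are moved onto other planted pairs is thus at most $2^n\,o(1)^{n/200}$. If this does not happen and $\pi$ moves more than $n/20$ planted pairs, then at least $n/25$ images are not planted. Each of these has value $0$ independently with probability $1/3$. The claim therefore fails for $\pi$ with probability $e^{-\Omega(n)}$, and a union bound over the $h!=e^{o(n)}$ permutations proves it.

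Let $(\tilde A,\tilde b)$ be any $G$-instance with $\operatorname{dist}(A,\tilde A)\le2\delta N$. At most $2\delta N$ link nodes of $A$ lose an edge in $\tilde A$. At most $h\ln N$ of the others have an original neighbor that is not a hub of $\tilde A$. So at least $0.99n$ nodes are link nodes of both instances, with the same two neighbors.

Let $\pi$ be a permutation taking the index in $A$ of each common hub to its index in $\tilde A$. It sends at least $0.99n$ planted pairs to allowed pairs, so by the claim it moves at most $n/20$ of them. Consequently $b$ and $\tilde b$ differ on at most $n/20+2n/100<n/10$ nodes. This shows that $\omega^\delta_{f_G}(A,b)\ge1-n/(10N)$ with high probability.

*There are many such networks.* We can now fix a table, with at least half of its pairs allowed, for which

$$
\omega^\delta_{f_G}-\omega_*\ge\frac n{10N}\ge30\delta
$$

with conditional probability at least $1/4$. Given the table, the planted pairs are uniform among sequences of distinct allowed pairs. Given $A$ and the ordered hubs, the set of link nodes is determined. The degree restriction in item 3 holds for almost all graphs. Hence

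$$
\Pr(A\,|\,G)\le N^h\,n!\,(N/2)^{-n-h}\,(h^2/5)^{-n}\cdot2\binom{\binom{N-n-h}2}{E-2n}^{-1}.
$$

The last binomial coefficient is at least $|\mathcal G|N^{-2n}e^{-O(n)}$, so

$$
\Pr(A\,|\,G)\le e^{O(n)}(N/h)^{2n}\,U(A)=(\ln N)^{(4+o(1))n}\,U(A).
$$

The networks on which the method falls behind thus form a fraction at least $(\ln N)^{-(4+o(1))n}\ge(\ln N)^{-1500\delta N}$ of $\mathcal G$. ∎

## VII. Discussion

For sparse networks with a bounded number of groups, our results locate the boundary between the positions of Refs. [2] and [4], when algorithms are judged by robust accuracy and $o(N)$ labels are available. On ensembles that are compressible by $o(N\ln\ln N)$ nats, specialization brings no asymptotic advantage. At order $N\ln\ln N$, a network can carry robust names for its own nodes, and an algorithm can then exploit private knowledge that no general method can acquire.

Theorem 4 and Sec. V B also address the unification question of Ref. [4], for objectives with bounded sensitivity to single edges. Some of their implicit models are far from the nested SBM. All of them are compressed by a single signed mixture of overlapping block models.

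Our bounds converge slowly, and the portfolio is not efficient. Networks with many triangles, spatial structure, or polynomially many communities can be compressible by order $N\ln N$, and may lie in the exceptional set. Finally, the construction of Sec. VI needs hubs, so the boundary may lie higher when the maximum degree is bounded.

## Appendix A: Edge predictions have low rank

Fix a smooth $b$-symmetric $P$. Changing one edge changes each marginal $P_t$ by a factor of at most $\Lambda$. Given any set of other edges, an edge therefore takes any particular value with probability at most $\Lambda/N^2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

Let $p_j$ be the conditional law of edge $j+1$ given the first $j$ edges. It is a symmetric $N\times N$ matrix that depends only on the multigraph formed by those edges, and it commutes with renamings that preserve $b$. By exchangeability, $(p_j)$ is a martingale. Put $a_j=\mathbb E\,D_{\rm KL}(p_j\|\text{uniform})$. Then

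$$
0\le a_j\le\ln\Lambda,\qquad a_j-a_i=\mathbb E\,D_{\rm KL}(p_j\|p_i)\quad(i\le j).
$$

Let $u=\lfloor E/\Lambda^3\rfloor$, $k=\lfloor N^{1/4}\rfloor$ and $\zeta=1/(100\Lambda)$. Averaging over $t\in[E-2\ell,E-\ell)$ yields a value of $t$ with

$$
a_t-a_{t-u}\le\frac{3u\ln\Lambda}{\ell}\le\frac\zeta2,\qquad a_{t+k}-a_t\le\frac{3k\ln\Lambda}\ell. \tag{A1}
$$

Let $S$ be the entrywise square root of $p_t$. The eigenvalues $s_j$ of the matrix $S^2$ are nonnegative and sum to one.

**Lemma 7.** $\gamma:=\mathbb E\sum_j\min(s_j,\theta)\le\zeta$.

*Proof.* Let $\varphi$ clip a real number to $[-\sqrt\theta,\sqrt\theta]$. Apply it to the eigenvalues of $S$ to obtain $\Delta=\varphi(S)$. Then $\gamma=\mathbb E\|\Delta\|^2$ and $\|\Delta\|\le1$, and

$$
\|\Delta\|_{\rm op}\le\sqrt\theta,\qquad\|\Delta_i\|^2\le\frac\Lambda N,\qquad|\Delta_{ij}|\le\frac{2\Lambda}{N\sqrt\theta}, \tag{A2}
$$

where $\Delta_i$ is row $i$. The second bound follows from $\Delta^2\preceq S^2$. For the third, write $S-\Delta=S\,g(S)\,S$, where $g(x)=(x-\varphi(x))/x^2$ satisfies $|g|\le\theta^{-1/2}$.

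Suppose that $\gamma>\zeta$. We bound the correlation between $\Delta$ and a resampled copy in two incompatible ways.

*Lower bound.* Let $\mathsf T$ be the Markov operator that chooses $u$ of the $t$ edges uniformly and resamples them from their conditional law. It is an average of orthogonal projections in $L^2(P_t)$, so its spectrum lies in $[0,1]$.

Applying a $1$-Lipschitz function to symmetric matrices does not increase Frobenius distances. Also, $\|\sqrt p-\sqrt{p'}\|^2\le D_{\rm KL}(p\|p')$. Since conditional expectation minimizes squared error,

$$
\gamma-\langle\Delta,\mathsf T\Delta\rangle\le\mathbb E\|\varphi(\sqrt{p_t})-\varphi(\sqrt{p_{t-u}})\|^2\le a_t-a_{t-u}<\gamma/2 .
$$

Run the chain for $M=\lceil\Lambda^4\rceil$ steps from $y\sim P_t$, reaching $y'$. Jensen's inequality for the spectral measure gives

$$
\mathbb E\sum_i\langle\Delta_i(y),\Delta_i(y')\rangle=\langle\Delta,\mathsf T^M\Delta\rangle\ge\zeta\,2^{-M}. \tag{A3}
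$$

*The surviving edges.* Write $y=H+F$ and $y'=H+F'$, where $H$ consists of the edges that were never resampled. Any $j$ specified edges all survive with probability at most $(1-u/t)^{Mj}\le e^{-j\Lambda/2}$. There are at most $4^j$ rooted plane trees with $j$ edges. The expected number of $j$-edge trees in $H$ rooted at a given node is thus at most

$$
4^j\,(2E)^j\,N^j\,(\Lambda/N^2)^j\,e^{-j\Lambda/2}\le2^{-j}.
$$

Put $s=2M$. The component of a node in $H$ has more than $s$ nodes with probability at most $2^{-s}$. Adding one edge to the same count shows that it has at most $s$ nodes and is not a tree with probability at most $N^{-1+o(1)}$.

Classify the remaining nodes by the isomorphism class of their rooted component, including the labels $b$. There are at most $(4B)^s$ classes. Put $\nu=(8B)^{-s}$, and call a node *good* if its class has at least $2\nu N$ members. The expected fraction of nodes that are not good is at most $3\cdot2^{-s}+N^{-1+o(1)}$.

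A good node $i$ has at least $\nu N$ *partners* $i'$, meaning nodes of the same class in other components. For each partner fix an involution $\pi$ that exchanges the two components by an isomorphism, sends $i$ to $i'$, and fixes all other nodes. It preserves $b$ and the multigraph $H$.

*Switching.* Condition on which edges are resampled at each step. The probability of a trajectory is a product of $M+1$ values of $P_t$ divided by $M$ values of $P_{t-u}$. Changing one edge of $F'$, throughout its lifetime, changes each factor by at most $\Lambda$. It therefore changes the probability of $(H,F,F')$ by a factor of at most $\Lambda^{2M+1}$.

Condition also on $H$, and fix a good node $i$ and a partner $i'$. Let $\mathcal E$ be the event that at most $D=\lceil\Lambda^6\rceil$ edges of $F'$ touch their two components. Since $y'\sim P_t$,

$$
\Pr(\mathcal E^c\,|\,H)\le\binom ED(4s\Lambda/N)^D\le2^{-D}.
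$$

The map $F'\mapsto\pi F'$ preserves $\mathcal E$. On $\mathcal E$, it changes probabilities by a factor of at most $w=\Lambda^{(2M+1)D}$. It turns the multigraph $y'$ into $\pi y'$, and

$$
\Delta(\pi y')_{ij}=\Delta(y')_{i',\pi(j)}.
$$

As $\pi$ moves at most $2s$ columns, Eq. (A2) gives

$$
\mathbb E\big[|\langle\Delta_i(y),\Delta_i(y')\rangle|\,\mathbf 1_{\mathcal E}\,\big|\,H\big]\le w\,\mathbb E\big[|(\Delta(y)\Delta(y'))_{ii'}|\,\big|\,H\big]+\frac{16ws\Lambda^2}{N^2\theta}.
$$

Average over the partners, and sum over the good nodes. By Cauchy–Schwarz and Eq. (A2),

$$
\sum_{i,i'}|(\Delta(y)\Delta(y'))_{ii'}|\le N\|\Delta(y)\Delta(y')\|\le N\sqrt\theta .
$$

For the other nodes, and on $\mathcal E^c$, bound the inner product by $\Lambda/N$. The left side of Eq. (A3) is then at most

$$
\Lambda\,(3\cdot2^{-s}+2^{-D})+\frac{w\sqrt\theta}\nu+N^{-1+o(1)}.
$$

Here $\ln(w/\nu)=O(\Lambda^{10}\ln\Lambda)$ and $\sqrt\theta=e^{-\Lambda^{11}/2}$. Every term is therefore $o(\zeta2^{-M})$, contradicting Eq. (A3). ∎

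## Appendix B: From low rank to Young diagrams

Let $t'=t+k+1$ and $n=2t'$. Consider the unit vector $\psi=\sqrt{P_{t'}}$. The symmetric group $\mathfrak S_n$ acts on functions of lists by permuting the half-edges.

For a Young diagram $\lambda$ with $n$ boxes, let $\Pi_\lambda$ be the orthogonal projection onto the corresponding isotypic component. Let $f^\lambda$ be the number of standard tableaux of shape $\lambda$, and let $r(\lambda)$ be the number of boxes below row $K$. We use four standard facts.

1. On restriction to $\mathfrak S_{n-1}$, the irreducible representation $\lambda$ splits into the representations $\lambda-\square$ obtained by removing a corner, each appearing once [22].
2. The sum of all transpositions involving the remaining position acts on the summand $\lambda-\square$ as the content of $\square$, that is, its column minus its row [23].
3. A uniform box of $\lambda$ can be moved at random, only rightward and downward, so that it ends at the corner $\square$ with probability $f^{\lambda-\square}/f^\lambda$. This is the hook walk [24].
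4. The representation $\lambda$ contains a nonzero vector fixed by $\mathfrak S_{\lambda_1}\times\mathfrak S_{\lambda_2}\times\cdots$ [22].

**Lemma 8.** $\sum_\lambda\|\Pi_\lambda\psi\|^2\,r(\lambda)\le\ell/4$.

*Proof.* For a position $o$, put $X=\frac1{n-1}\sum_{a\ne o}(o\,a)$. Let $\mu$ be the spectral measure of $X$ in the vector $\psi$. By the symmetries of $\psi$, it does not depend on $o$.

The average over $o$ of any fixed function of $X$ is central in the group algebra. It thus acts on each isotypic component as its normalized trace. By facts 1 and 2, $\mu$ is the law of the content of $\square$ divided by $n-1$, where $\lambda$ has probability $\|\Pi_\lambda\psi\|^2$ and $\square$ then has probability $f^{\lambda-\square}/f^\lambda$. A box below row $K$ has content at most $\theta(n-1)$. Fact 3 therefore gives

$$
\sum_\lambda\|\Pi_\lambda\psi\|^2\,r(\lambda)\le n\,\mu([-1,\theta]). \tag{B1}
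$$

We next show that, uniformly over complex $z$ with $\operatorname{Im}z=\theta$,

$$
\langle\psi,(X-z)^{-1}\psi\rangle=\mathbb E\sum_j\frac{s_j}{s_j-z}+O(N^{-1/9}). \tag{B2}
$$

Take $o$ to be the first half of the last edge. We make three approximations.

First, replace $X$ by $X'=\frac1k\sum_{j=1}^k(o\,o_j)$, with independent uniform positions $o_j\ne o$. For any fixed vector $v$, we have $\mathbb E\|(X'-X)v\|^2\le\|v\|^2/k$. The resolvent identity, with $v=(X-z)^{-1}\psi$, bounds the mean error by $\theta^{-2}k^{-1/2}$. With probability $1-O(k^2/N)$, the positions $o,o_1,\dots,o_k$ lie in different edges. By symmetry we may then take the $o_j$ to be the first halves of edges $t+1,\dots,t+k$. This costs a further $O(\theta^{-1}k^2/N)$.

Second, replace $\psi$ by $\psi_0=\sqrt{P_t(y)}\,S(y)^{\otimes(k+1)}$, where $y$ denotes the first $t$ edges. The chain rule and Eq. (A1) give

$$
\|\psi-\psi_0\|^2\le\sum_{j=0}^k(a_{t+j}-a_t)\le N^{-1/2+o(1)}.
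$$

The resulting error is at most $2\theta^{-1}\|\psi-\psi_0\|$.

Third, fix $y$ and place any matrix $v$ on the last edge. Projecting factor $j$ onto the unit vector $S$ shows that

$$
(o\,o_j)\,(S^{\otimes k}\otimes v)=S^{\otimes k}\otimes(S^2v)+e_j .
$$

Here $\|e_j\|\le\|v\|$, and $e_j$ is orthogonal to $S$ in factor $j$ and equal to $S$ in the other $k-1$ factors. The $e_j$ are thus mutually orthogonal. Taking $v=(S^2-z)^{-1}S$ gives

$$
\big\|(X'-z)(S^{\otimes k}\otimes v)-S^{\otimes(k+1)}\big\|\le\theta^{-1}k^{-1/2}.
$$

The quadratic form of $(X'-z)^{-1}$ at $S^{\otimes(k+1)}$ is therefore within $\theta^{-2}k^{-1/2}$ of $\operatorname{tr}S^2(S^2-z)^{-1}$. Since $\theta=N^{-o(1)}$, the three estimates prove Eq. (B2).

Integrate the imaginary part of Eq. (B2) over $\operatorname{Re}z\in[-2,2\theta]$ and divide by $\pi$. This tests both sides against

$$
\chi(x)=\frac1\pi\int_{-2}^{2\theta}\frac{\theta\,dx'}{(x-x')^2+\theta^2}.
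$$

We have $\chi\ge1/2$ on $[-1,\theta]$, and $x\chi(x)\le4\min(x,\theta)$ for $x\ge0$. Lemma 7 now gives $\mu([-1,\theta])\le8\zeta+O(N^{-1/9})$. With $n\le2E$ and $\zeta=1/(100\Lambda)$, Eq. (B1) proves the lemma. ∎

## Appendix C: Proof of Proposition 5

*Removing large degrees.* Call a list *tame* if at most $N/\ln^2N$ of its half-edges are at nodes of degree greater than $\Lambda^2$. Sublists of tame lists are tame.

A half-edge is at such a node only if at least $j=\lfloor\Lambda^2/2\rfloor-1$ other edges touch that node. This has probability at most $\binom Ej(2\Lambda/N)^j=o(\ln^{-2}N)$. By Markov's inequality, a sample from $P_{t'}$ is tame with probability $1-o(1)$.

Let $\phi$ be the restriction of $\psi$ to tame lists. Permuting half-edges preserves degrees, so this restriction commutes with every $\Pi_\lambda$. Lemma 8 and Markov's inequality give

$$
\sum_{r(\lambda)\le\ell}\|\Pi_\lambda\phi\|^2\ge\tfrac12. \tag{C1}
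$$

*Removing the lower rows.* For a set $T$ of positions, let $\Pi^T$ project onto the isotypic components with at most $K$ rows for the group permuting the positions outside $T$. By fact 1, its range grows with $T$.

The average of $\Pi^T$ over all $T$ of size $\ell$ is central. Its eigenvalue on $\lambda$ is the fraction of standard tableaux whose entries $1,\dots,n-\ell$ all lie in the first $K$ rows.

Suppose that $r(\lambda)\le\ell$. Split $\lambda$ into its first $K$ rows, $\lambda^+$, and the remaining rows, $\lambda^-$. Placing the largest entries in $\lambda^-$ gives $f^{\lambda^+}f^{\lambda^-}$ tableaux of the required kind. On the other hand, $f^\lambda\le\binom n{r(\lambda)}f^{\lambda^+}f^{\lambda^-}$. The eigenvalue is therefore at least $1/\binom n\ell$. By Eq. (C1), some $T$ satisfies

$$
\|\Pi^T\phi\|^2\ge\frac1{2\binom{2E}\ell}. \tag{C2}
$$

Enlarge $T$ to the positions of exactly $t'-E_0\ge\ell$ whole edges. By symmetry, we may take these to be the last edges.

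Write a list as $(y,z)$, with $y$ of length $E_0$, and define

$$
g(y)=\sum_z(\Pi^T\phi)(y,z)^2,\qquad Z=\sum_yg(y),\qquad P'=g/Z .
$$

By fact 4, an irreducible representation with at most $K$ rows is spanned by vectors that are each fixed by all permutations within the classes of some $K$-coloring. Hence $(\Pi^T\phi)(\cdot,z)\in\mathcal V_K$ for every $z$. It follows that $P'$ is a probability distribution in $\mathcal V_{K^2}$. It is also $b$-symmetric and supported on tame lists.

Since $\Pi^T$ is an orthogonal projection, Cauchy–Schwarz in $z$ gives

$$
Z=\langle\phi,\Pi^T\phi\rangle\le\sum_y\sqrt{P_{E_0}(y)\,g(y)} .
$$

Together with Eq. (C2), this yields

$$
\sum_y\sqrt{P_{E_0}(y)P'(y)}\ge\sqrt Z\ge e^{-O(N\ln\Lambda/\Lambda)}. \tag{C3}
$$

*Removing the dependence on $P$.* Let $\mathcal P$ be the compact set of all $b$-symmetric probability distributions in $\mathcal V_{K^2}$ that are supported on tame lists of length $E_0$. A type determines whether its lists are tame. By Sec. III A, the dimension $J$ of the span of $\mathcal P$ is therefore at most the number of tame types with $K^2$ colors. We count these in three parts.

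- There are at most $(E+1)^{K^4}$ choices for the edge counts.
- There are at most $(N+1)^{B(K^2+1)^{\Lambda^2}}$ choices for the counts of nodes of degree at most $\Lambda^2$.
- The remaining nodes are described by a word of length at most $2N/\ln^2N$ in $K^2+B$ symbols.

Since $K^{2\Lambda^2}=e^{O(\Lambda^{13})}=N^{o(1)}$, we obtain $\ln J=O(N/\ln N)$.

Choose $P^{(1)},\dots,P^{(J)}\in\mathcal P$ to maximize the absolute value of their determinant in a basis of this span. Such a choice is known as a barycentric spanner [25]. By Cramer's rule, every $P'\in\mathcal P$ is a combination of these distributions with coefficients in $[-1,1]$. Thus

$$
Q_b=\frac1J\sum_{a=1}^JP^{(a)}
$$

belongs to $\mathcal P$ and satisfies $Q_b\ge P'/J$ for every $P'\in\mathcal P$. It does not depend on $P$, and Eq. (C3) gives

$$
\sum_y\sqrt{P_{E_0}(y)\,Q_b(y)}\ge J^{-1/2}e^{-O(N\ln\Lambda/\Lambda)}\ge e^{-\eta N/4}.\qquad∎
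$$
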